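# On the Impact of TTL Spread on Deep Cache Hierarchies under Network Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider trees of Time-to-Live (TTL) caches that fetch a missing object from the parent with a random delay and then keep it for a fresh TTL, which hits do not renew. Exact models of such trees exist, but they do not tell whether any choice of TTL can offset a delay that recurs on every level.

In this paper, we show that the answer depends on the spread of the TTL and not on its mean. We assume that transfers are not interrupted and that the caches on a path share a shifted phase-type delay law and a bounded or shifted phase-type TTL law. If the range of the TTL is at most the minimal delay, a cache at depth $k$ holds the object for a fraction $O(1/\ln k)$ of the time, in every tree and under all traffic. If the range is larger, and each cache on the path receives Poisson requests at some fixed positive rate, the hit probability is bounded below and the response time has exponential tails. Both bounds are uniform in the depth, the tree and the remaining traffic. For exponential timers with TTL-to-delay ratio $\rho$, we bound the hit probability by a constant times $\min\{1,\rho^2+\rho/\sqrt k\}$, and show that this order is attained for sufficiently popular objects.

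## 1 Introduction

A TTL cache stores each object until a timer expires, so objects can be analyzed one at a time. With instantaneous fetches, the hit probability of Poisson requests at a leaf does not depend on the caches above it. Fetch delays, which can far exceed inter-request times [3], remove this independence. A cache that waits for its parent makes its own children wait in turn.

Elsayed and Rizk [1] gave an exact Markov arrival process (MAP) model of this effect and asked how far the TTL can compensate for it. They found diminishing returns for one cache and evaluated trees of up to three levels. Their state space grows exponentially with the number of caches unless the tree is symmetric, and the model does not reveal whether the loss accumulates with depth.

In this paper, we determine when it does. Under the model of Sect. 3, our contributions are as follows:

- We prove a sharp threshold (Theorem 1). Suppose each cache on a path receives Poisson requests at a fixed positive rate. The hit probability stays bounded away from zero at all depths if and only if
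$$T_{\max}-T_{\min}>\Delta_{\min},$$
that is, the range of the TTL exceeds the minimal link delay. In particular, every constant TTL fails, however long it is. With phase-type delays, every non-constant TTL law in our class succeeds, however small its mean.
- Below the threshold, we show that no tree and no traffic prevent the collapse. Above it, we bound the response time uniformly in the depth.
- For exponential timers and popular objects, we determine the hit probability at every depth up to an absolute constant (Theorem 2). The upper bound holds for all trees and all traffic.

Sect. 2 reviews related work and Sect. 3 states the model. We prove the threshold in Sect. 4, treat exponential timers in Sect. 5, and conclude in Sect. 6. Two proofs are deferred to the appendix.

## 2 Background and Related Work

### 2.1 Single Cache Analysis

A single TTL cache with delay is analyzed in [4]. Under Poisson requests of rate $\lambda$ its hit probability is
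$$\frac{\mathrm E[T]}{\mathrm E[T]+\mathrm E[\Delta]+1/\lambda},$$
so only the means of the TTL $T$ and the delay $\Delta$ matter. Without delay, a constant TTL is even optimal when the renewal function of the requests is concave [5]. Randomizing expiry times is a familiar remedy against simultaneous refetches, and a related scheme is analyzed in [8].

### 2.2 Analysis of TTL Cache Hierarchies

The exact MAP analysis of hierarchies is due to [2] without delay and to [1] with delay. It was later used for response times [6] and for TTL optimization [7]. These methods evaluate one given tree.

With zero TTL and unlimited demand, a path of caches becomes a linear loss network. The throughput of such networks decays with their length, and Momčilović and Squillante [9] analyze it through coalescing random walks. A positive TTL adds branching, since one copy may serve the same child twice. Branching-coalescing walks are well understood when they have a monotone graphical construction [10].

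*How our contributions differ from [1, 6, 7, 9, 10]:* Our bounds are uniform over trees and depths. The system is not monotone: an earlier copy can make a cache miss a later one, and requests feed information back up the tree. We prove survival for arbitrarily rare branching nonetheless. The switching step in Lemma 2 is an instance of the multi-valued map principle of percolation theory (see, e.g., [11]). Sect. 5 uses graphical duality as in [12].

## 3 System Model and Problem Statement

We consider one object in a tree of caches below an origin that always holds it. We tag a path $v_1,\dots,v_k$, where $v_1$ is a child of the origin. Each cache is *idle*, *waiting*, *transferring* or *holding*. A waiting or transferring cache is *pending*.

1. A request at an idle cache makes it pending and is forwarded at once to the parent. A request at a pending cache joins the outstanding fetch. A request at a holding cache is a hit.
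2. A pending cache waits until its parent holds the object, and then starts a transfer of duration $\Delta$. A transfer is never interrupted.
3. At the end of the transfer the cache is *filled*. It holds its copy for a half-open interval of length $T$ and then becomes idle. Hits do not renew the TTL, which is no restriction for exponential $T$.

A *cycle* is a transfer together with the subsequent holding period. A *fetch* is a maximal pending period.

**Assumption 1.** The delays and TTLs on the path are independent, with the same laws at all levels. The delay is a constant $\Delta_{\min}\ge0$ plus a phase-type (PH) variable. The TTL is positive, and is either bounded or a constant plus a PH variable. The endpoints of its support are $T_{\min}$ and $T_{\max}\le\infty$.

External requests may arrive at any cache. They and the timers off the path are arbitrary, provided they are locally finite and jointly independent of the timers on the path. An *own stream* of a cache is a Poisson stream of external requests that is independent of everything else. In the setting of [1], it corresponds to a leaf child with zero TTL and zero delay. At time $0$ the hierarchy is empty and $v_k$ receives a request.

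Let $P_k$ be the long-run expected fraction of time during which $v_k$ holds the object. Upper bounds refer to the $\limsup$ and lower bounds to the $\liminf$. For an own stream at $v_k$, this is the hit probability, i.e., the probability of being served without waiting. It differs from the system hit probability of [1], which also counts requests that wait for a copy further up the path.

At zero delay, an own stream of rate $\lambda$ gives $P_k\ge\lambda\mathrm E[T]/(1+\lambda \mathrm E[T])$ for all $k$. Our problem is to decide when a bound independent of $k$ survives the delay.

*Remark.* Read literally, the MAP construction in [1] suspends a running transfer whenever the parent fetches again. For the three-cache example of [1] (unit request rates and mean delays, mean TTLs 2 and 4), this reading gives a system hit probability of $0.8015$. Rule 2 gives $0.8095$, which is the value plotted there. Our theorems concern rule 2 only.

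We write $c,C$ for positive constants that may change from line to line. They depend only on the two laws and on the rate of the own streams. Put $\bar\Delta=\mathrm E[\Delta]$ and $\Theta=\Delta+T$. We use three standard consequences of the PH form [13].

- **(F1)** $\Delta$ has a positive density on $(\Delta_{\min},\infty)$ and a hazard rate bounded by some $\nu<\infty$. Thus $\mathbb P(\Delta>x+t)\ge e^{-\nu t}\mathbb P(\Delta>x)$ for $t\ge0$.
- **(F2)** A PH tail is within constant factors of a function $(1+x)^pe^{-\beta x}$. Let $\beta$ be the decay rate for $\Theta$. For every $\varepsilon>0$ and $t\ge0$,
$$\mathbb P(\Theta>x-t)\le C_\varepsilon e^{(\beta+\varepsilon)t}\,\mathbb P(\Theta>x).$$
Moreover, a cycle in progress at a stopping time lasts for more than $t$ further time units with conditional probability at most $C_\varepsilon e^{-(\beta-\varepsilon)t}$.
- **(F3)** If $T$ is unbounded, its density $g$ satisfies $g(t+s)\ge c_s\,g(t)$ for all $t$ and each $s>0$.

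## 4 A Threshold for the TTL Spread

**Theorem 1.** *Let Assumption 1 hold.*

*(i) If $T_{\max}-T_{\min}\le\Delta_{\min}$, then $P_k\le C/\ln k$ for all $k\ge2$.*

*(ii) Let $T_{\max}-T_{\min}>\Delta_{\min}$, and let each of $v_1,\dots,v_k$ have an own stream of rate $\lambda>0$. Then $P_k\ge c$. Moreover, the long-run fraction of own requests at $v_k$ that wait longer than $x$ is at most $Ce^{-cx}$.*

*The constants do not depend on $k$, on the tree, or on the remaining traffic.*

### 4.1 Collapse Below the Threshold

*Proof of Theorem 1(i).* Two transfers into the same path cache start more than $\Delta_{\min}+T_{\min}\ge T_{\max}$ apart. Hence each copy on the path starts at most one transfer into the next path cache.

The transfers therefore form chains, which we call *waves*. A wave begins with a transfer into $v_1$, and *dies* when its copy expires without having been passed on. We attach the delays to the waves in advance, which does not change the law of the system.

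Let $N_j(t)$ be the expected number of transfers into $v_j$ begun by time $t$. It is nonincreasing in $j$, and $N_1(t)\le C(t+1)$. Let $k$ be large and put $r=\lfloor\varepsilon\ln k\rfloor$. By the pigeonhole principle, some $i\le k-r$ satisfies
$$N_i(t)-N_{i+r}(t)\le C(t+1)\,r/k. \tag{1}$$
A wave *enters* when it starts its transfer into $v_i$, and *exits* when it starts its transfer into $v_{i+r}$. It is *inside* from its entry until it exits or dies. An exit is *crowded* if another wave is inside at that moment.

Waves with uncrowded exits are inside during disjoint time intervals. At most $2t/(r\bar\Delta)$ of those that exit by time $t$ stay inside for $r\bar\Delta/2$ or longer. By Chebyshev's inequality, the $r$ delays of an entering wave sum to less than $r\bar\Delta/2$ with probability at most $C/r$. So the expected number of uncrowded exits by time $t$ is at most $C(t+1)/r$.

At a crowded exit, choose another wave that is inside. By (F2) and Markov's inequality, its remaining delays and holding times inside sum to at most $Cr$ with probability at least $1/2$. Independently, the transfer of the exiting wave lasts longer than $Cr$ with probability at least $e^{-\nu Cr}$. If both events occur, the chosen wave dies during that transfer, because $v_{i+r}$ is occupied.

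Different exits produce different deaths in this way, since their transfers are disjoint in time. By (1), the expected number of crowded exits by time $t$ is at most $C(t+1)e^{\nu Cr}r/k$.

For small $\varepsilon$ we have $e^{\nu Cr}\le\sqrt k$. Hence $N_k(t)\le N_{i+r}(t)\le C(t+1)/\ln k$. Each copy is held for at most $T_{\max}$, and the claim follows. ∎

### 4.2 The Draining Hierarchy

We now assume the hypotheses of (ii). We condition on all traffic other than the own streams, and on all timers off the path. Each path cache reads its delays and TTLs from its own i.i.d. list.

A sub-tree sees the rest of the hierarchy only through the times at which its parent holds a copy. It acts on the rest only through the requests it forwards. We use both facts throughout.

Fix $j,m\ge1$. The *draining system* has the same requests and lists as the real one, but $v_j$ is refused all transfers after its $m$-th. Write $u_l=v_{j+l}$. In the draining system, define:

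- $A_l$, the bounded nonempty set of times at which $u_l$ holds a copy, and $\mathcal G_l=\sigma(A_0,\dots,A_l)$;
- $f_l$, the last fill time of $u_l$, and $x_l=\sup A_l$;
- $z_l=\max\{x_0,\dots,x_l\}$, the *edge*;
- $e_l$, the time at which $u_l$ starts to wait forever;
- $\Delta_l^*$, the first unused delay of $u_l$, and $S_l=\Delta_1^*+\dots+\Delta_l^*$.

The edge $z_l$ is the stopping time at which $u_0$ has used up its copies and none of $u_0,\dots,u_l$ holds or transfers. A cache waits forever only if its ancestors up to $u_0$ already do. So $e_l$ is nondecreasing in $l$, and $e_l\ge z_l$. Conversely, $e_l$ is no later than the first own request at $u_l$ after $z_l$.

Such requests, and the unused delays, affect none of the sets $A_i$. The strong Markov property therefore gives:

**(I)** Given all the sets $A_i$, the delays $\Delta_l^*$ and the own streams of the $u_l$ after $z_l$ are independent and have their original laws.

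One more copy sent down the path would advance by $\bar\Delta$ per level on average. We show that the edge advances strictly faster, so that such a copy catches up with it.

We first mark the levels at which a longer TTL could create an extra copy.

- If $T$ is bounded, fix $\eta>0$ and $t^*<T_{\max}$ with $T_{\min}+\Delta_{\min}+4\eta\le t^*$. This is where the threshold condition is used. Put $y_l=f_l$. To *prolong* a copy is to resample its TTL conditioned on $T\ge t^*$.
- If $T$ is unbounded, put $\eta=1$ and $y_l=x_l$, and let $t^*$ be a large constant. To *prolong* a copy is to add $t^*$ to its TTL.

Level $l$ is an *opportunity* if $z_l+\eta<y_{l-1}+t^*$. In that case the last copy of $u_{l-1}$, once prolonged, lasts beyond $z_l+\eta$.

Fix an integer $r\ge2$ with $(r-1)\lambda\ge\max\{\beta,4\nu\}$. The next two lemmas apply whenever the levels they mention exist.

**Lemma 1.** *Given $\mathcal G_l$, one of the levels $l+2,\dots,l+r+1$ is an opportunity with probability at least $c$.*

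The proof is in Sect. 7.1.

**Lemma 2.** *There is an $n$, depending only on the two laws and on $\lambda$, such that for all $i$,*
$$\mathrm E\big[\min\{z_{i+n}-z_i,\;n\bar\Delta+\sqrt n\}\,\big|\,\mathcal G_i\big]\ge n\bar\Delta+1 .$$

*Proof.* We condition on $\mathcal G_i$, renumber the levels so that $i=0$, and measure time from $z_0$. Let $n$ be large, and put
$$n'=n-r+1,\qquad R=\ln^2n,\qquad Y_l=S_l-z_l .$$
Fix $x\ge0$. We show that $\{z_n\le x\}$ is unlikely because it admits many distinct modifications. In this proof $j$ denotes a level.

*Step 1: Counting safe opportunities.* We use only opportunities $j\ge2$, and we count $n$ as an opportunity. Let $\sigma(l)$ be the first opportunity after $l$, with $\sigma(n)=n$. Put $\xi_l=S_{\sigma(l)}-S_{(l-r)^+}$.

By Lemma 1, $\sigma(l)-l$ has a geometric tail given $\mathcal G_l$. Together with (I), this yields constants $\gamma,C_0>0$ such that
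$$\mathrm E\big[e^{\gamma\xi_l}\,\big|\,\mathcal G_l,\Delta^*_1,\dots,\Delta^*_{l-r}\big]\le C_0 .$$
Fix $K>0$ with $C_0e^{-\gamma K}\le1$.

An opportunity $j$ *fails* at the first $l\in[j+r,n]$ for which
$$S_{l-r}-z_l\le Y_j-K .$$
It is *safe* if there is no such $l$. If it fails at $l$, its *successor* is $\sigma(l)$. Since $z$ is nondecreasing,
$$Y_{\sigma(l)}\le Y_j-K+\xi_l .$$

Thus $e^{\gamma Y}$ is a supermartingale along a chain of successors, if we set it to zero once the chain has ended. Let $\Omega$ be the event that all $\xi_l\le R$ and that no chain rises more than $R$ above its initial value of $Y$. The maximal inequality and a union bound give $\mathbb P(\Omega^c)\le Cne^{-\gamma R}$.

On $\Omega\cap\{z_n\le x\}$, put $Q=S_{n'}-x$. Then $Y_l\ge Q$ for all $n'\le l\le n$. Take $y>0$ with $y+2R<Q$. Among level $0$ and the opportunities, let $j_0$ be the last with $Y_{j_0}<y$. All later opportunities have $Y\ge y$, and $Y_{\sigma(j_0)}\le y+R$.

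The chain from $\sigma(j_0)$ therefore stays in $[y,y+2R]$. It ends at a safe opportunity $j<n'$. The choices $y=3R,6R,\dots$ give at least $(Q-5R)/(3R)$ distinct such levels.

For $2\le j<n'$, define
$$B_j=\{z_n\le x,\ j\text{ is a safe opportunity},\ Y_j<S_{n'}-x\}.$$
By (I), $S_{n'}$ is independent of $z_n$. By Cauchy–Schwarz, $\mathrm E[S_{n'};\Omega^c]\le1$ for large $n$. Hence
$$3R\sum_j\mathbb P(B_j)\ \ge\ \mathbb P(z_n\le x)\,\mathrm E\big[(S_{n'}-x-5R)^+\big]-1. \tag{2}$$

*Step 2: Switching.* Put $K'=(\ln n+C)/(r\lambda)$. Let $\mathcal E_j$ be the event that

- $u_j$ receives an own request in $(z_j,z_j+\eta)$, and
- for every $1\le l\le n'$, one of $u_l,\dots,u_{l+r-1}$ receives an own request in $(z_{l+r-1},z_{l+r-1}+K')$.

By (I) and a union bound, $\mathbb P(B_j\cap\mathcal E_j)\ge c\,\mathbb P(B_j)$ if the constant in $K'$ is large. On $\mathcal E_j$ we have $e_j<z_j+\eta$ and $e_l<z_{l+r-1}+K'$.

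On $B_j\cap\mathcal E_j$ we change two list entries. We prolong the last copy of $u_{j-1}$, and we resample $\Delta_j^*$ conditioned to exceed $K+K'$. In what follows, $z_l,e_l,S_l,Y_l$ keep their original values.

The cache $u_{j-1}$ still forwards no new request before $e_{j-1}\ge z_{j-1}$. So the holding times of the caches above it, and with them our conditioning, are unchanged.

The sub-tree of $u_j$ evolves as before until $e_j$. The request made at $e_j$ now finds the prolonged copy. Thus $u_j$ starts a transfer without waiting, and is filled at a time $F_j\ge z_j+K+K'$.

For $j<l\le n'$, put $F_l=F_j+S_l-S_j$. Since $j$ is safe,
$$F_{l-1}\ge S_{l-1}-Y_j+K+K'>z_{l+r-1}+K'>e_l .$$
By induction on $l$, the sub-tree of $u_l$ evolves as before until $F_{l-1}$. At that time $u_l$ is already waiting, and it is filled at $F_l$. Finally, $F_{n'}>S_{n'}-Y_j>x$, whereas all earlier fills of $u_{n'}$ precede $x$.

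The modified outcome therefore lies in the following event $H_j$. The first fill of $u_{n'}$ after $x$ descends from a transfer into $u_j$ that started without waiting. It does so through transfers into $u_{j+1},\dots,u_{n'}$ that each started after a positive wait.

The events $H_j$ are disjoint. Moreover, this line of descent identifies the positions of the two changed list entries.

For fixed positions, (F1) and (F3) show that the change maps the law of the lists to a law with density at most $Ce^{\nu(K+K')}\le Cn^{1/4}$ relative to it. Summing over positions gives $\mathbb P(B_j\cap\mathcal E_j)\le Cn^{1/4}\,\mathbb P(H_j)$. Therefore
$$\sum_j\mathbb P(B_j)\le Cn^{1/4}. \tag{3}$$

*Step 3: Integration.* By the central limit theorem, $S_{n'}\ge n\bar\Delta+3\sqrt n$ with probability at least $c$. For $x=n\bar\Delta+\sqrt n-y$ with $y\ge0$, the expectation in (2) is thus at least $c(\sqrt n+y)$. By (2) and (3),
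$$\mathbb P(z_n\le x)\le \frac{Cn^{1/4}\ln^2n}{\sqrt n+y}.$$
Integrating over $0\le x\le n\bar\Delta+\sqrt n$ gives
$$\mathrm E\min\{z_n,\,n\bar\Delta+\sqrt n\}\ge n\bar\Delta+\sqrt n-Cn^{1/4}\ln^3n .$$
This is at least $n\bar\Delta+1$ for large $n$. ∎

### 4.3 Bounded Response Times Above the Threshold

*Proof of Theorem 1(ii).* Split the levels of a draining system into blocks of length $n$, and let
$$V=S_{i+n}-S_i-\min\{z_{i+n}-z_i,\;n\bar\Delta+\sqrt n\}.$$
Given $\mathcal G_i$ and $\Delta_0^*,\dots,\Delta_i^*$, the variable $V$ has mean at most $-1$, by Lemma 2 and (I). It also has uniformly bounded exponential moments. So the conditional mean of $e^{\gamma V}$ is at most $1-\gamma/2$ for small $\gamma>0$. Multiplying over blocks gives
$$\mathrm E\big[e^{\gamma(S_l-z_l+z_0)}\,\big|\,\mathcal G_0\big]\le Ce^{-cl}. \tag{4}$$

Now consider a fetch of $v_k$ in the real system, of duration $W$. If its transfer started after a positive wait, it started at a fill of the parent, and we pass to the transfer that ended in this fill. We continue upward until we reach a transfer that started without waiting. This happens at $v_1$ at the latest.

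Say that we stop at the $(m+1)$-th transfer into $v_j$. The pair $(j,m)$ determines the fetch. Only the initial fetch has $m=0$, and it does not affect long-run averages.

For $m\ge1$, compare the real system with the draining system for $(j,m)$, and put $l=k-j$. The two agree until $e_0$, and the real $u_0$ is filled at $e_0+\Delta_0^*$. Inductively, the sub-tree of $u_i$ agrees in both systems until the traced copy reaches $u_{i-1}$. At that time $u_i$ has been waiting since $e_i$, and it uses the delay $\Delta_i^*$.

Hence the fetch begins at $e_l\ge z_l\ge z_0$, and
$$W=e_0+\Delta_0^*+S_l-e_l\le(e_0-z_0)+\Delta_0^*+(S_l-z_l+z_0).$$
Here $e_0-z_0$ is at most the time from $z_0$ to the next own request at $u_0$. Also, $z_0$ is the $m$-th expiry time of $v_j$, and $v_j$ has on average at most $C(t+1)$ expiries by time $t$. Using (I) and (4), and summing over $m$ and $j$, we obtain
$$\limsup_{t\to\infty}\frac1t\,\mathrm E\sum_{\substack{\text{fetches of }v_k\\ \text{begun by }t}}e^{\gamma W}\le C\sum_{j=1}^ke^{-c(k-j)}\le C. \tag{5}$$

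An own request that waits longer than $x$ either begins a fetch with $W>x$, or arrives during the first $(W-x)^+$ time units of a fetch. Requests of the second kind do not influence the system, so their expected number is $\lambda$ times the expected length of these periods. Since
$$\mathbf 1_{W>x}+\lambda(W-x)^+\le Ce^{\gamma(W-x)},$$
the tail bound follows from (5).

Finally, let $N(t)$ be the expected number of fetches of $v_k$ begun by time $t$. By (5), we can fix $x$ such that the excesses $(W-x)^+$ of these fetches have expected sum at most $t/2$ for large $t$. Fetches, holding periods and idle periods cover $[0,t]$, so Wald's identity gives
$$t\le t/2+(x+\mathrm E[T]+1/\lambda)\,N(t).$$
The expected holding time in $[0,t]$ is at least $\mathrm E[T]\,N(t)-C$. Thus $P_k\ge c$. ∎

## 5 M/M/M Caching Systems

Exponential timers always lie above the threshold, and here we can quantify the loss. Let $\delta=1/\mathrm E[\Delta]$, $\mu=1/\mathrm E[T]$ and $\rho=\delta/\mu$.

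**Theorem 2.** *Let the delays and TTLs on the path be exponential.*

*(i) For every tree and all traffic, $P_k\le2\rho\,(\rho+k^{-1/2})$.*

*(ii) There are absolute constants $c_0,\lambda_0>0$ with the following property. If each of $v_1,\dots,v_k$ has an own stream of rate $\lambda\ge\lambda_0\mu$, then $P_k\ge c_0\min\{1,\rho\,(\rho+k^{-1/2})\}$.*

For small $\rho$, a single cache serving a popular object has hit probability of order $\rho$. At depth $k$ this order is reduced by a factor of order $\min\{\sqrt k,1/\rho\}$. Part (i) applies in particular to the binary trees of [1].

Give each path cache independent Poisson *delivery ticks* of rate $\delta$ and *expiry ticks* of rate $\mu$, on the whole time axis. A transfer ends at the next delivery tick, and a copy ends at the next expiry tick. Let $D_j(t)$ and $M_j(t)$ be the last delivery tick and the last expiry tick of $v_j$ before $t$.

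*Proof of Theorem 2(i).* If $v_j$ holds a copy at some time in $[s,t]$, it was filled at a delivery tick in $(M_j(s),t]$. The transfer began after the preceding delivery tick. So its parent holds a copy at some time in $[D_j(M_j(s)),D_j(t)]$.

Start from a single point at level $k$ and iterate this map upward. Kill the interval when $(M_j(s),t]$ contains no delivery tick. If $\tau$ is the step at which it is killed, then $P_k\le\mathbb P(\tau>k)$.

The interval length is a Markov chain. From length $x$, let $y$ be $x$ plus an independent $\mathrm{Exp}(\mu)$ variable, and draw independent $A,B\sim\mathrm{Exp}(\delta)$. The chain is killed if $B>y$, and otherwise moves to $y-B+A$.

For $0<w<1$, let $h(x)=(1-w^2)e^{-\delta wx}$, and let $h=1$ in the killed state. Given $y$, the next value of $h$ has mean
$$e^{-\delta y}+(1-w^2)\,\frac{e^{-\delta wy}-e^{-\delta y}}{(1+w)(1-w)}=e^{-\delta wy}.$$
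Averaging over $y$ gives $h(x)/\theta$, where $\theta=(1-w^2)(1+\rho w)$.

If $\theta<1$, optional stopping yields $\mathrm E[\theta^\tau]=h(0)=1-w^2$. Hence
$$(1-\theta^k)\,\mathbb P(\tau>k)\le1-\mathrm E[\theta^{\tau-1}]=\frac{\rho w}{1+\rho w}\le\rho w .$$
Take $w=\rho+k^{-1/2}$. If $w<1$, then $\theta\le e^{w(\rho-w)}\le e^{-1/k}$, and the claim follows. If $w\ge1$, use $\mathbb P(\tau>1)=\rho/(1+\rho)\le\rho w$. ∎

The proof of (ii) is in Sect. 7.2.

## 6 Conclusions

We determined when non-renewed TTLs can offset network delays at every depth of a hierarchy whose caches have Poisson clients of their own. The range of the TTL must exceed the minimal link delay, and the mean TTL plays no role in this criterion. For exponential timers and popular objects we also found the order of the hit probability at each depth.

Theorem 1 is asymptotic in the depth. Its constants are not optimized, and with a long constant TTL the collapse may become visible only at great depth. The lower bounds need an own stream at every level. Whether they hold for complete trees with requests only at the leaves remains open, as does the case of non-exponential TTLs renewed by hits.

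## 7 Appendix

### 7.1 Proof of Lemma 1

Let $G_l$ be the event that level $l$ is an opportunity, and let $J_l=\{z_{l+1}>z_l\}$. We prove
$$\mathbb P(G_{l+2}\mid\mathcal G_l)\ge c\,\mathbb P(J_l\mid\mathcal G_l), \tag{6}$$
$$\mathbb P(z_{l+r}=z_l\mid\mathcal G_l)\le C\,\mathbb P(J_l\mid\mathcal G_l). \tag{7}$$
Either $z_{l+r}=z_l$, or one of $J_l,\dots,J_{l+r-1}$ occurs. So (6) and (7) give $1\le C\sum_{i=0}^{r-1}\mathbb P(G_{l+i+2}\mid\mathcal G_l)$, which implies the lemma.

Fix $q\ge1$, and suppose that the $q$-th transfer into $u_{l+1}$ starts, at time $s$. Let $\Delta,T$ be the timers of this cycle and $\Theta$ their sum. Let $\mathcal H$ be generated by

- the complete lists and own streams of all path caches above $u_{l+1}$, and
- the history of the other caches up to $s$, which excludes $\Delta$ and $T$.

Let $s+w$ be the value that $z_l$ would take if $u_{l+1}$ forwarded no further request. Then $w>0$ is $\mathcal H$-measurable.

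A request forwarded before $s+w$ is eventually served, and a later one is not. So the event $\Lambda$ that this transfer is the last one into $u_{l+1}$ is the event that $u_{l+1}$ forwards no request in $(s,s+w)$.

On $\Lambda$, the sets $A_0,\dots,A_l$ coincide with $\mathcal H$-measurable sets. As $q$ varies, the events $\Lambda$ partition the probability space. It therefore suffices to prove (6) and (7) given $\mathcal H$, with all events intersected with $\Lambda$. Below, probabilities are conditional on $\mathcal H$. Note that $J_l\cap\Lambda=\{\Theta>w\}$.

*Proof of (6) for unbounded $T$.* On $\{\Theta>w\}$ we have $z_{l+1}=x_{l+1}$. By (F2), if $t^*$ is large, any cycle of $u_{l+2}$ in progress at $x_{l+1}$ ends within time $t^*-\eta$ with probability at least $1/2$. Then $G_{l+2}$ occurs.

*Proof of (6) for bounded $T$.* By (F2), we can choose a constant $K_1$ such that, with probability at least $1/2$, the cache $u_{l+2}$ finishes any current cycle and then receives an own request within time $K_1$ of $s$.

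By (F1), the event $\{\Delta>w+K_1,\ T\le T_{\min}+\eta\}$ has probability at least $c\,\mathbb P(\Theta>w)$. It implies $\Lambda$ and $f_{l+1}>z_l$. Given this event, $u_{l+2}$ is waiting at $f_{l+1}$ with probability at least $1/2$.

With a further probability $c$, its delay lies in $(\Delta_{\min}+\eta,\Delta_{\min}+2\eta)$ and its TTL is at most $T_{\min}+\eta$. Its copy then expires after that of $u_{l+1}$, and so it is the last one. Therefore
$$z_{l+2}=x_{l+2}<f_{l+1}+\Delta_{\min}+T_{\min}+3\eta\le f_{l+1}+t^*-\eta ,$$
which is $G_{l+2}$.

*Proof of (7).* Let $\varepsilon=\min\{\beta,\lambda\}/4$. On $\Lambda\cap\{z_{l+r}=z_l\}$ we have $t:=w-\Theta\ge0$. Condition further on $\Theta$.

Suppose that $u_{l+1}$ is never refilled. Let $\zeta$ be the time from $s+\Theta$ until none of $u_{l+2},\dots,u_{l+r}$ holds or transfers. It is bounded by a sum of $r-1$ successive residual cycle times, so (F2) gives $\mathrm E[e^{(\beta-2\varepsilon)\zeta}]\le C$. It does not depend on the own requests at $u_{l+1}$ after $s+\Theta$.

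The event $\Lambda\cap\{z_{l+r}=z_l\}$ requires three things:

- $\zeta\le t$;
- $u_{l+1}$ receives no own request in $(s+\Theta,s+w)$;
- none of $u_{l+2},\dots,u_{l+r}$ receives one in $(s+\Theta+\zeta,s+w)$.

Since $(r-1)\lambda\ge\beta$, its conditional probability is at most
$$e^{-\lambda t}\,\mathrm E\big[e^{-(\beta-2\varepsilon)(t-\zeta)}\big]\le Ce^{-(\beta+2\varepsilon)t}.$$
Averaging over $\Theta$ and using (F2), we obtain the bound
$$C\sum_{i\ge0}e^{-(\beta+2\varepsilon)i}\,\mathbb P(\Theta>w-i-1)\le C\,\mathbb P(\Theta>w).$$
This proves (7). ∎

### 7.2 Proof of Theorem 2(ii)

All constants in this proof are absolute. Call a time interval *dry* for a cache if the cache holds no copy during it. We trace a dry interval toward the origin, for which no nonempty interval is dry.

*One level.* Let $[s,t)$ be nonempty and dry for $v_j$. Put $q=D_j(M_j(s))$, and let $U_j(s)$ be the first expiry tick after $q$. Consecutive ticks of either kind are $\mathrm{Exp}(\delta+\mu)$ apart, independently of their kinds. Hence
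$$\mathrm E[s-U_j(s)]=\frac1\mu+\frac1\delta-\frac1{\delta+\mu}=\frac1\delta+\frac{\rho}{\mu(1+\rho)} .$$

A copy delivered in $(U_j(s),s]$ would still be held at $s$. So $[U_j(s),t)$ is dry for $v_j$. Let $s'$ be the first own request at $v_j$ after $U_j(s)$, and let $t'=D_j(t)$. The cache $v_j$ is pending throughout $[s',t)$. If its parent held a copy at some time in $[s',t')$, then $v_j$ would be filled by $t'$. So $[s',t')$ is dry for the parent.

The signed length $t-s$ thus increases on average by $\rho/(\mu(1+\rho))-1/\lambda$. For $\rho\ge1$ and $\lambda\ge4\mu$, this is at least $1/(4\mu)$.

*Two levels, for $\rho<1$.* Let $q'$ be the delivery tick of $v_j$ preceding $q$. Consider the event $\Xi$ that

1. $1/\delta\le q-q'\le2/\delta$, and in $(q',q)$ the cache $v_j$ has an expiry tick and later an own request;
2. the last tick of $v_{j-1}$ before $q'$ is an expiry tick, and $v_{j-1}$ has no delivery tick in $[q',q]$;
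3. in $(q,U_j(s))$ the cache $v_{j-1}$ has a delivery tick and later an expiry tick.

Since $\lambda\ge\mu>\delta$, conditions 1 and 2 hold together with probability at least $c$. Independently, $U_j(s)-q\ge1/\mu$ with probability at least $e^{-2}$. Condition 3 then holds with probability at least $c\rho$. So $\mathbb P(\Xi)\ge c\rho$.

On $\Xi$, the interval $[q',q]$ is dry for $v_{j-1}$, so no transfer into $v_j$ ends at $q$. By condition 1, $v_j$ is then pending from $q$ until $t$. We may therefore replace $s'$ by $q$ on $\Xi$.

By conditions 2 and 3, this moves $U_{j-1}(s')$ from after $q$ to before $q'$, a gain of at least $1/\delta$. Over two levels the signed length now increases on average by at least $c\rho/\delta-2/\lambda$. This is at least $c/\mu$ if $\lambda_0$ is large.

*Reaching the origin.* Put $a=1/\delta+1/\mu$, and start at level $k$ from an interval of length $x$. We proceed in pairs of levels, and use the one-level rule for a last unpaired level. Each pair uses fresh ticks and fresh own streams.

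After $i$ pairs, the signed length is $x+ig+Z_i$. Here $g\ge c/\mu$, and $Z$ is a martingale whose increments have second moments at most $Ca^2$. The decrease at each intermediate level also has second moment at most $Ca^2$.

Chow's inequality [14] states that, for nondecreasing $b_i>0$,
$$\mathbb P(|Z_i|\ge b_i\text{ for some }i\le k)\le\sum_{i\le k}\mathrm E[(Z_i-Z_{i-1})^2]/b_i^2 .$$
We apply it with $b_i=(x+ig)/2$, and apply Chebyshev's inequality at the intermediate levels. The probability that some interval is empty is then at most
$$Ca^2\sum_{i=0}^k(x+ig)^{-2}.$$
This is at most $1/3$ for $x=C'\min\{a\sqrt k,\ \mu a^2\}$ with $C'$ large.

For late starting intervals, the construction reaches negative times with vanishing probability. So a late interval of length $x$ is dry for $v_k$ with probability at most $1/2$.

If the interval is not dry, then $v_k$ either holds a copy at its end or loses one during it. Copies expire at rate $\mu$, so averaging over the position of the interval gives $1/2\le(1+\mu x)P_k$. Since $\mu a=1+1/\rho$, we conclude that
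$$P_k\ge c\max\Big\{\frac{\rho}{(1+\rho)\sqrt k},\ \frac{\rho^2}{(1+\rho)^2}\Big\}\ge c_0\min\{1,\rho(\rho+k^{-1/2})\}.\qquad∎$$
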